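# Shortest Confidence Sets for the Drift of an Ornstein–Uhlenbeck Process Driven by an Unknown Gaussian Process

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study confidence sets for the drift of an Ornstein–Uhlenbeck type process that have level $1-\alpha$ for every centered continuous Gaussian noise. The drift lies in a compact interval and the initial value is nonzero. Length is evaluated at a noise $\varepsilon G$, where $G$ satisfies a regularity condition that holds for fractional and sub-fractional Brownian motion. Although the minimum $L_1$-norm estimator converges at rate $\varepsilon$, the least possible mean length is of order $\sqrt\varepsilon$. We identify the constant and attain the order by self-normalizing this estimator. If all the noises have stationary increments and the drift is bounded away from zero, the order $\varepsilon$ is restored, with a factor $\exp\{(1+o(1))\sqrt{\log(1/\alpha)\log\log(1/\alpha)}\}$ as $\alpha\to0$.

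## 1 Introduction

Minimum distance methods are attractive for stochastic differential equations because they require no likelihood (cf. Millar (1984)). Consider the equation
$$X_t=x_0+\theta\int_0^tX_s\,ds+\varepsilon G_t,\qquad 0\le t\le1. \tag{1.1}$$
Kutoyants and Pilibossian (1994) studied the minimum $L_1$-norm estimator $\theta^*$ of $\theta$ when $G$ is a Wiener process, and Prakasa Rao (2004) treated fractional Brownian motion. Prakasa Rao (2022) allowed a general centered continuous Gaussian process. He showed that $P(|\theta^*-\theta|>\delta)$ is exponentially small in $\varepsilon^{-2}$ and that $\varepsilon^{-1}(\theta^*-\theta)$ has a limit law.

The estimator is computed without knowledge of the noise, but the exponential bound and the limit law both depend on it. One would like to remove this dependence by studentization or resampling, and obtain error bounds of order $\varepsilon$ that can be computed from the data and hold for every Gaussian noise. Following Li (1989), we call confidence sets with such uniform coverage *honest*.

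Two lines of earlier work are close to this problem. Abbott and Rosenblatt (1962) found that one normal observation with unknown variance gives a finite confidence interval for its mean. Portnoy (2017) extended this to a normal vector with arbitrary covariance. These sets do not shrink with the noise, except at one preassigned value of the mean. For linear regression, Pötscher and Preinerstorfer (2018) gave conditions under which a finite critical value controls the size of a test over all stationary Gaussian errors with a spectral density. We know of no earlier result on the optimal length in (1.1), or on its dependence on the level.

We determine how far the proposed improvement is possible. Assume that $x_0\ne0$, that $\theta$ lies in a compact interval $\Theta$, and that length is evaluated at a noise satisfying condition (A) below.

In Section 3 we show that, for $\alpha\le1/20$, the least mean length of an honest set is of order $\min(1,\sqrt{\varepsilon/\alpha})$. Thus neither the rate $\varepsilon$ nor the exponential bound survives. Honest sets can nevertheless shrink, because the family $\theta\mapsto x_0e^{\theta t}$ is curved. In Section 4 we express the exact asymptotic constant through this curvature and a testing problem in the plane. In Section 5 we treat noises with stationary increments when $0\notin\Theta$. There the rate $\varepsilon$ returns, and we find the sharp logarithmic order of the worst-case tail of the self-normalized estimator.

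## 2 Honest Confidence Sets

Let $x_0\neq0$ be known and let $\Theta$ be a compact interval of length $|\Theta|>0$. Let $\mathcal G$ be the class of centered Gaussian processes $N$ on $[0,1]$ with continuous paths and $N_0=0$. Let $\mathcal S\subset\mathcal G$ consist of those for which $E(N_t-N_s)^2$ depends only on $|t-s|$. Both classes are closed under scalar multiples and independent sums.

Write $Jf(t)=\int_0^tf(s)\,ds$. Let $P_{\theta,N}$ be the law of the solution of $X=x_0+\theta JX+N$, and put $P^{(\varepsilon)}_\theta=P_{\theta,\varepsilon G}$ for a fixed $G\in\mathcal G$. Define
$$x_t(\theta)=x_0e^{\theta t},\qquad J_\theta f(t)=\int_0^te^{\theta(t-s)}f(s)\,ds,\qquad m_\theta(t)=\int_0^te^{\theta s}ds,\qquad \dot m_\theta=\partial_\theta m_\theta .$$
Under $P_{\theta,N}$ we have $JX=x_0m_\theta+J_\theta N$. Hence the residual at a value $a$ is
$$R_a:=X-x_0-aJX=N+(\theta-a)(x_0m_\theta+J_\theta N). \tag{2.1}$$
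The map $X\mapsto R_a$ is a homeomorphism onto the continuous paths starting at zero.

Throughout, $\varphi$ is the standard normal density and $\xi,\xi_0,\xi_1,\dots$ are independent standard normal variables. The positive constants $c,C$ may change from line to line. They depend only on $x_0$, $\Theta$ and, where it occurs, $G$.

Let $\theta^*$ be a measurable minimizer of $\|X-x(\theta)\|_1$ over $\Theta$, and let
$$D=\|X-x(\theta^*)\|_1$$
be the minimal distance. We have $D\le\|X-x(\theta)\|_1$ and
$$c|\theta^*-\theta|\le\|x(\theta^*)-x(\theta)\|_1\le2\|X-x(\theta)\|_1.$$
Since $X-x(\theta)=N+\theta J_\theta N$, it follows that
$$E^{(\varepsilon)}_\theta\big(D+|\theta^*-\theta|\big)\le C\varepsilon. \tag{2.2}$$

A confidence set $\mathcal C\subset\Theta$ may be randomized and may depend on $\varepsilon$ and on the law of $G$. We require only that $1\{a\in\mathcal C\}$ be jointly measurable in $a$, $X$ and the randomization. The set is *honest at level $1-\alpha$ over a class $\mathcal N$* if
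$$P_{a,N}(a\in\mathcal C)\ge1-\alpha\qquad\text{for all }a\in\Theta,\ N\in\mathcal N .$$
With $|\mathcal C|$ denoting Lebesgue measure, the least mean length is
$$L_{\mathcal N}(\varepsilon,\alpha)=\inf_{\mathcal C}\frac1{|\Theta|}\int_\Theta E^{(\varepsilon)}_\theta|\mathcal C|\,d\theta=\inf_{\mathcal C}\frac1{|\Theta|}\int_\Theta\!\int_\Theta P^{(\varepsilon)}_\theta(a\in\mathcal C)\,d\theta\,da, \tag{2.3}$$
where the infimum is over honest sets. The second equality is the device of Pratt (1961). A lower bound for (2.3) also bounds the maximal expected length from below.

Let $\mathcal H$ be the Cameron–Martin space of $G$; see Bogachev (1998) for the standard facts on Gaussian measures used here. Let $C_0^2=\{f\in C^2[0,1]:f(0)=0\}$. Our lower bounds use the following condition.

**(A)** $C_0^2\subset\mathcal H$, and $JG\in\mathcal H$ almost surely.

Condition (A) holds for fractional Brownian motion $W^H$ and for sub-fractional Brownian motion $(W^H_t+W^H_{-t})/\sqrt2$, for every $H\in(0,1)$. By the representation of Mandelbrot and Van Ness (1968), each is the sum of a nonzero multiple of $\int_0^t(t-s)^{H-1/2}dW_s$ and an independent process. So $\mathcal H$ contains the fractional integrals of order $H+\frac12$ of all $L_2$-functions. These include $Jf$ whenever $f$ is Hölder of order greater than $\max(0,H-\frac12)$ (cf. Samko et al. (1993), Section 13). This covers Lipschitz functions and the paths of both processes.

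**Some Inequalities for Gaussian Laws:**

The first two lemmas build on the idea behind the one-observation interval: the logarithm of the size of a centered normal variable has a density bounded independently of the variance.

**Lemma 2.1:** *Let $f\in C^2(\mathbb R)$ satisfy $f(0)=0$ and $f''\ge2\lambda>0$. For every centered Gaussian vector $(U,V)$, possibly degenerate, and every $0<\eta<1$,*
$$P\big(|V-f(U)|<\eta\lambda U^2\big)\le\frac1e\log\frac{1+\eta}{1-\eta}.$$

**Proof:** The set $B=\{(u,v):|v-f(u)|<\eta\lambda u^2\}$ misses the line $u=0$. The function $f(u)/u=\int_0^1f'(tu)\,dt$ has derivative at least $\lambda$. If $(u_1,wu_1)$ and $(u_2,wu_2)$ lie in $B$, then $|w-f(u_i)/u_i|<\eta\lambda|u_i|$ for $i=1,2$. Therefore
$$|u_1-u_2|<\eta(|u_1|+|u_2|).$$
Thus $u_1,u_2$ have the same sign and their ratio is less than $(1+\eta)/(1-\eta)$.

Represent $(U,V)$ as $rM\omega$, where $M$ is a matrix, $\omega$ is uniform on the unit circle, and $r$ is independent of $\omega$ with density $re^{-r^2/2}$. At most one of the two rays spanned by $\pm M\omega$ meets $B$. On that ray, $\log r$ is confined to an interval of length $\log\frac{1+\eta}{1-\eta}$. The density of $\log r$ is at most $\sup_r r^2e^{-r^2/2}=2/e$, and the symmetry of $\omega$ supplies a factor $1/2$. ∎

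**Lemma 2.2:** *Let $Z_0,\dots,Z_k$ be a centered stationary Gaussian sequence, and let $q>1$, $\eta>0$. Then*
$$P\big(|Z_j-q^jZ_0|<\eta|Z_0|,\ 1\le j\le k\big)\le\eta^k\Big(\frac2{q-1}\Big)^{k(k+1)/2}.$$

**Proof:** If $W$ is centered normal and $y\ne0$, then
$$P(|W-y|<\tau|y|)\le\tau,\qquad\tau>0. \tag{2.4}$$
Indeed, for $\tau\le\frac12$ the probability is at most $\varphi(1)\log\frac{1+\tau}{1-\tau}\le\tau$. For $\frac12<\tau\le1$ the event determines the sign of $W$, and for $\tau>1$ there is nothing to prove.

The event in the lemma is open. By adding a small independent white noise and using the portmanteau theorem, we may assume that the covariance matrix is nonsingular. The innovations
$$I_j=Z_j-E(Z_j\mid Z_0,\dots,Z_{j-1})=\sum_{i\le j}\phi_{ji}Z_i,\qquad 1\le j\le k,$$
are independent of each other and of $Z_0$.

The monic polynomial $\Phi_j(z)=\sum_i\phi_{ji}z^i$ has all its zeros in the unit disc. We recall the classical argument. In the inner product $\langle z^i,z^l\rangle=EZ_iZ_l$, multiplication by $z$ is isometric and $\Phi_j$ is orthogonal to polynomials of lower degree. If $\Phi_j=(z-w)p$, then $\|p\|^2=\|zp\|^2=\|\Phi_j\|^2+|w|^2\|p\|^2$, so $|w|<1$.

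Consequently $|\Phi_j(q)|\ge(q-1)^j$ and $\sum_i|\phi_{ji}|\le2^j$. On the event in the lemma, $Z_0\ne0$ and
$$|I_j-\Phi_j(q)Z_0|<2^j\eta|Z_0|\le\eta\Big(\frac2{q-1}\Big)^j|\Phi_j(q)Z_0|,\qquad 1\le j\le k.$$
Condition on $Z_0$, apply (2.4) to each $I_j$, and multiply. ∎

Under (A), the values of $G$ at distinct points of $(0,1]$ are linearly independent. Orthonormalize them along a dense sequence of distinct points $t_1,t_2,\dots$. This gives functionals $\ell_i$, each a linear combination of the evaluations at $t_1,\dots,t_i$, such that the $\ell_i(G)$ are independent standard normal variables. The $\ell_i$ generate the Borel $\sigma$-field of the path space, and $\langle f,g\rangle_{\mathcal H}=\sum_i\ell_i(f)\ell_i(g)$ for $f,g\in\mathcal H$.

**Lemma 2.3:** *Assume (A). Let $a,\theta\in\Theta$, $\varepsilon>0$ and $h\in C_0^2$. The total variation distance between the law of $R_a$ under $P^{(\varepsilon)}_\theta$ and the law of $\varepsilon G+h$ is at most*
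$$C\Big(|\theta-a|+\varepsilon^{-1}\|h-(\theta-a)x_0m_\theta\|_{C^2}\Big). \tag{2.5}$$

**Proof:** The closed graph theorem gives $\|f\|_{\mathcal H}\le C\|f\|_{C^2}$ on $C_0^2$. We have $J_\theta G=JG+\theta JJ_\theta G$ and $\|JJ_\theta G\|_{C^2}\le C\|G\|_\infty$. Fernique's theorem therefore gives $E\|J_\theta G\|_{\mathcal H}^2\le C$. Thus $\ell_i(J_\theta G)=\sum_jA_{ij}\ell_j(G)$ with $\sum_{i,j}A_{ij}^2\le C$.

Put $s=\theta-a$. The sequence $\ell_i(G+sJ_\theta G)$ has covariance $I+M$, where $M=s(A+A^T)+s^2AA^T$ has Hilbert–Schmidt norm at most $C|s|$. If this norm is at most $\frac12$, then every finite section has Kullback–Leibler divergence at most $\frac12\|M\|_{HS}^2$ from the standard normal law, because $\mu-\log(1+\mu)\le\mu^2$ for $|\mu|\le\frac12$. By Pinsker's inequality, the laws of $G+sJ_\theta G$ and $G$ are within $C|s|$. If the norm exceeds $\frac12$, this bound is trivial.

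By (2.1), the law of $R_a$ is therefore within $C|s|$ of that of $\varepsilon G+sx_0m_\theta$. By the Cameron–Martin formula, the latter is within $\varepsilon^{-1}\|h-sx_0m_\theta\|_{\mathcal H}$ of the law of $\varepsilon G+h$. ∎

For a confidence set $\mathcal C$, let $\pi_a(r)$ be the probability over the randomization that $a\in\mathcal C$ when $R_a=r$. Put
$$Q_a(h)=E\,\pi_a(\varepsilon G+h).$$
Lemma 2.3 bounds $|P^{(\varepsilon)}_\theta(a\in\mathcal C)-Q_a(h)|$ by (2.5). If $\mathcal C$ is honest over $\mathcal N$, and $\Gamma$ is independent of $G$ with $\varepsilon G+\Gamma\in\mathcal N$, then
$$E[1-Q_a(\Gamma)]\le\alpha. \tag{2.6}$$

## 3 Optimal Order of the Length

**Theorem 3.1:** *There is a constant $C_0$, depending only on $x_0$ and $\Theta$, such that for all $N\in\mathcal G$, $\theta\in\Theta$ and $K>0$,*
$$P_{\theta,N}\big(|\theta^*-\theta|^2>KD\big)\le C_0/K .$$
*Hence the interval $\mathcal I_\alpha=\{a\in\Theta:|a-\theta^*|\le\sqrt{C_0D/\alpha}\}$ is honest at level $1-\alpha$ over $\mathcal G$.*

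**Proof:** By symmetry, assume $x_0>0$. Let
$$p_1(b)=\int_0^{1/2}x_t(b)\,dt,\qquad p_2(b)=\int_{1/2}^1x_t(b)\,dt.$$
Both derivatives are positive. The derivative of $\log(p_2'/p_1')$ is the mean of $t$ on $[\frac12,1]$ minus its mean on $[0,\frac12]$, both taken with weight $te^{bt}$. It is therefore positive. Hence $p_2=F(p_1)$, where $F''\ge2\lambda>0$ on $p_1(\Theta)$. Extend $F$ to a function in $C^2(\mathbb R)$ satisfying the same bound.

Let $y_1$ and $y_2$ be the integrals of $X$ over the two halves of $[0,1]$. Then $U=y_1-p_1(\theta)$ and $V=y_2-p_2(\theta)$ are jointly centered Gaussian. Moreover, $|y_i-p_i(\theta^*)|\le D$.

Put $s=\theta^*-\theta$ and suppose that $D<s^2/K$. If $K$ exceeds a suitable constant, then $|U|\ge c|s|$ and $y_1$ lies in a fixed compact set. Consequently
$$|y_2-F(y_1)|\le CD<C'U^2/K .$$
Lemma 2.1 with $f(u)=F(p_1(\theta)+u)-p_2(\theta)$ proves the bound for large $K$. Enlarging $C_0$ covers the remaining values. ∎

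**Theorem 3.2:** *Assume (A). For all $\varepsilon>0$ and $0<\alpha\le1/20$,*
$$c\min\big(1,\sqrt{\varepsilon/\alpha}\big)\le L_{\mathcal G}(\varepsilon,\alpha)\le C\min\big(1,\sqrt{\varepsilon/\alpha}\big).$$
*The upper bound holds for the expected length of $\mathcal I_\alpha$ at every $\theta$.*

**Proof:** The upper bound follows from Theorem 3.1, (2.2) and Jensen's inequality.

For the lower bound, let $\mathcal C$ be honest over $\mathcal G$. Put $w=17\alpha<1$ and $\Delta=c_1\min(1,\sqrt{\varepsilon/\alpha})$, where $c_1\le|\Theta|/2$ is a small constant. Fix $a$ in the left half of $\Theta$ and $d\in(0,\Delta]$. We add noise along a chord of the model, by taking
$$\Gamma=\xi\,d\,x_0m_{a+d}$$
in (2.6).

Suppose that $\xi=z\in[1-w,1]$. With $h=\Gamma$ and $\theta=a+zd$, the quantity (2.5) is at most $C(d+wd^2/\varepsilon)$. This is at most $\frac14$ if $c_1$ is small enough. Since $\varphi(z)\ge\varphi(1)$ on this range,
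$$\alpha\ge\varphi(1)\int_{1-w}^1\Big(P^{(\varepsilon)}_{a+zd}(a\notin\mathcal C)-\frac14\Big)dz .$$
Now $\varphi(1)w\ge4\alpha$. Thus the average of $P^{(\varepsilon)}_\theta(a\in\mathcal C)$ over $\theta\in(a+(1-w)d,\,a+d]$ is at least $\frac12$.

For $d=\Delta(1-w)^j$, $j\ge0$, these intervals partition $(a,a+\Delta]$. Hence
$$\int_\Theta P^{(\varepsilon)}_\theta(a\in\mathcal C)\,d\theta\ge\Delta/2.$$
Integrating over $a$ in (2.3) gives $L_{\mathcal G}(\varepsilon,\alpha)\ge\Delta/4$. ∎

**Remarks:** (1) Assume (A). Let $\hat\theta$ be any estimator and let $W>0$ be any statistic with $\sup_\theta E^{(\varepsilon)}_\theta W=o(\sqrt\varepsilon)$. By Theorem 3.2, $(\hat\theta-\theta)/W$ cannot be tight uniformly in $\theta$, $N\in\mathcal G$ and $\varepsilon$. Also, for small fixed $\delta$ and small $\varepsilon$, an honest set of mean length at most $\delta$ must have $\alpha\ge c\varepsilon/\delta^2$. An exponentially small error probability therefore cannot be certified from the data.

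(2) Two observations already give an explicit honest interval. Put $q=e^{\theta/2}$ and apply Lemma 2.1 with $U=X_{1/2}/x_0-q$, $V=X_1/x_0-q^2$ and $f(u)=2qu+u^2$. For every real $\theta$ and every $N\in\mathcal G$, with probability at least $1-\alpha$,
$$\big(X_{1/2}-x_0e^{\theta/2}\big)^2\le\coth(e\alpha/2)\,\big|x_0X_1-X_{1/2}^2\big| .$$

(3) Symmetry of the noise alone would not suffice. Suppose that the noises taking two values $\pm g$ with equal probability were admitted. Given $a$ and any path, take $g$ to be its residual $R_a$. A nonrandomized honest set with $\alpha<\frac12$ would then have to contain $a$, and so would always equal $\Theta$.

## 4 Asymptotic Constant of the Length

Under (A), define
$$\kappa(\theta)=|x_0|\inf_{u\in\mathbb R}\|\dot m_\theta-um_\theta\|_{\mathcal H}.$$
Let $\Psi_\alpha$ be the set of Borel functions $\psi:\mathbb R^2\to[0,1]$ such that $E\psi(U,V)\ge1-\alpha$ for every centered Gaussian vector $(U,V)$. For $0<M\le\infty$ put
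$$\Lambda_M(\psi)=\int_{-M}^M\int_{\mathbb R}\psi(u,v)\varphi(v-u^2)\,dv\,du,\qquad c_\alpha=\inf_{\psi\in\Psi_\alpha}\Lambda_\infty(\psi).$$
The number $c_\alpha$ depends on $\alpha$ alone.

**Theorem 4.1:** *Assume (A) and let $0<\alpha<1$. Then $0<c_\alpha<\infty$ and*
$$\lim_{\varepsilon\to0}\frac{L_{\mathcal G}(\varepsilon,\alpha)}{\sqrt\varepsilon}=\frac{c_\alpha}{|\Theta|}\int_\Theta\frac{d\theta}{\sqrt{\kappa(\theta)}}.$$

**Proof:** *Step 1: the planar problem.* For $0<\beta<1$, let $\eta=\tanh(e\beta/2)$ and $\psi_\beta=1\{|v-u^2|\ge\eta u^2\}$. Lemma 2.1 shows that $\psi_\beta\in\Psi_\beta$, and
$$\Lambda_\infty(\psi_\beta)=\int_{\mathbb R}P(|\xi|\ge\eta u^2)\,du<\infty.$$
Thus $\alpha\mapsto c_\alpha$ is finite. It is convex, since admissible functions can be mixed, and hence continuous on $(0,1)$.

If $\psi\in\Psi_\alpha$ and $\alpha+\beta<1$, then $\psi\psi_\beta\in\Psi_{\alpha+\beta}$. Therefore
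$$c_{\alpha+\beta}\le\Lambda_M(\psi)+\int_{|u|>M}P(|\xi|\ge\eta u^2)\,du .$$
Taking the infimum over $\psi$, then letting $M\to\infty$ and $\beta\to0$, we obtain
$$\lim_{M\to\infty}\inf_{\psi\in\Psi_\alpha}\Lambda_M(\psi)=c_\alpha. \tag{4.1}$$

For positivity, take $U=\sigma\xi_1$ and $V=\xi_2$. Shifting a standard normal law by $u^2$ changes it by at most $u^2$ in total variation. Hence every $\psi\in\Psi_\alpha$ satisfies
$$1-\alpha\le E\psi(U,V+U^2)+\sigma^2\le\Lambda_\infty(\psi)/\sigma+\sigma^2.$$
Choosing $\sigma^2=(1-\alpha)/2$ shows that $c_\alpha>0$.

*Step 2: local coordinates.* For $2\le n\le\infty$ put $\langle f,g\rangle_n=\sum_{i\le n}\ell_i(f)\ell_i(g)$. The ratio $\dot m_a(t)/m_a(t)$ is strictly increasing in $t$, so this form is positive definite on the span of $m_a$ and $\dot m_a$. Choose $e_1,e_2$ in this span, orthonormal for the form, such that
$$x_0m_a=\nu e_1,\qquad x_0\dot m_a=\mu e_1+\kappa_ne_2,\qquad\nu,\kappa_n>0 .$$
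All these quantities are continuous in $a$, and $\kappa_n(a)\uparrow\kappa_\infty(a)=\kappa(a)$. The variables $\gamma_i=\langle G,e_i\rangle_n$, $i=1,2$, are independent and standard normal. For $n=\infty$ they are defined as $L_2$-limits.

Fix an interior point $a$ of $\Theta$ and $M<\infty$, and put $\delta=\sqrt{\varepsilon/\kappa_n(a)}$. For $|t|\le M$ let
$$\theta=a+\delta t,\qquad h_t=x_0(\delta t\,m_a+\delta^2t^2\dot m_a).$$
By Taylor's formula, the quantity (2.5) for this $\theta$ and $h=h_t$ is $O(\sqrt\varepsilon)$, uniformly in $t$. The rescaled coordinates of $\varepsilon G+h_t$ are
$$u_t=\frac{\langle\varepsilon G+h_t,e_1\rangle_n}{\delta\nu}=t+\frac\delta\nu(\mu t^2+\kappa_n\gamma_1),\qquad v_t=\frac{\langle\varepsilon G+h_t,e_2\rangle_n}{\varepsilon}=t^2+\gamma_2 .$$

For fixed $\gamma_1$, the map $t\mapsto u_t$ tends to the identity in $C^1[-M,M]$ as $\varepsilon\to0$. When $t$ carries Lebesgue measure on $[-M,M]$, the conditional density of $(u_t,v_t)$ therefore tends almost everywhere to $1\{|u|\le M\}\varphi(v-u^2)$. Scheffé's lemma and bounded convergence in $\gamma_1$ give
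$$\sup_{0\le\psi\le1}\Big|\int_{-M}^ME\psi(u_t,v_t)\,dt-\Lambda_M(\psi)\Big|\to0. \tag{4.2}$$

*Step 3: lower bound.* Take $n=\infty$. The process $G^\perp=G-\gamma_1e_1-\gamma_2e_2$ is independent of $(\gamma_1,\gamma_2)$. Given an honest set $\mathcal C$, define
$$\psi(u,v)=E\,\pi_a(\delta\nu u\,e_1+\varepsilon v\,e_2+\varepsilon G^\perp).$$
If $(u,v)$ is replaced by a centered Gaussian vector independent of $G^\perp$, the argument of $\pi_a$ is a member of $\mathcal G$. Hence $\psi\in\Psi_\alpha$. Also $Q_a(h_t)=E\psi(u_t,v_t)$. Lemma 2.3 and (4.2) now give
$$\int_\Theta P^{(\varepsilon)}_\theta(a\in\mathcal C)\,d\theta\ge\sqrt{\frac\varepsilon{\kappa(a)}}\Big(\inf_{\Psi_\alpha}\Lambda_M-o(1)\Big),$$
where the error term does not depend on $\mathcal C$. Apply Fatou's lemma in $a$, and then (4.1).

*Step 4: upper bound.* Fix $n<\infty$, $\beta\in(0,\alpha)$ and $\psi\in\Psi_{\alpha-\beta}$. Let $\omega$ be uniform on $(0,1)$ and independent of $X$. Put
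$$\mathcal C=\Big\{a\in\mathcal I_\beta:\ \omega<\psi\Big(\frac{\langle R_a,e_1\rangle_n}{\delta\nu},\frac{\langle R_a,e_2\rangle_n}\varepsilon\Big)\Big\},$$
where $e_1,e_2,\nu,\delta$ are evaluated at $a$. Under $P_{a,N}$ the two arguments of $\psi$ are jointly centered Gaussian. So $\mathcal C$ is honest at level $1-\alpha$.

If $a\in\mathcal I_\beta$, then $(\theta-a)^2\le2C_0D/\beta+2|\Theta||\theta^*-\theta|$. By (2.2) and Markov's inequality,
$$P^{(\varepsilon)}_\theta(a\in\mathcal C)\le\frac{C\varepsilon}{\beta(\theta-a)^2}.$$
Use this for $|\theta-a|>M\delta$, and use Lemma 2.3 and (4.2) for $|\theta-a|\le M\delta$. For interior $a$ we get
$$\frac1{\sqrt\varepsilon}\int_\Theta P^{(\varepsilon)}_\theta(a\in\mathcal C)\,d\theta\le\frac{\Lambda_\infty(\psi)+o(1)}{\sqrt{\kappa_n(a)}}+\frac C{\beta M}.$$
The left side is also at most $2M\kappa_n(a)^{-1/2}+C/(\beta M)$, so we may integrate over $a$ and pass to the upper limit. Now let $M\to\infty$ and $n\to\infty$, minimize over $\psi$, and let $\beta\to0$. The continuity of $c_\alpha$ completes the proof. ∎

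**Remarks:** Consider the Gaussian shift model with noise $\varepsilon G$ and mean $s\mapsto sx_0m_{\theta+s}$. At $s=0$, the number $2\kappa(\theta)/\varepsilon$ is the product of its Fisher information and its statistical curvature in the sense of Efron (1975). Thus greater curvature gives shorter honest sets. For the Wiener process, $\kappa(0)=|x_0|/\sqrt{12}$.

The sets in Step 4 are honest over all of $\mathcal G$ but, unlike $\mathcal I_\alpha$, are tuned to $\varepsilon$ and $G$. We do not have a closed form for $c_\alpha$.

## 5 Noise with Stationary Increments

We now require coverage only over $\mathcal S$. The scale and the spectrum of the noise remain unrestricted.

**Theorem 5.1:** *Suppose that $0\notin\Theta$.*

*(i) As $K\to\infty$,*
$$\sup_{\theta\in\Theta,\,N\in\mathcal S}P_{\theta,N}\big(|\theta^*-\theta|>KD\big)=\exp\Big\{-\Big(\frac12+o(1)\Big)\frac{(\log K)^2}{\log\log K}\Big\}.$$

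*(ii) Let $G\in\mathcal S$ satisfy (A). There are numbers $K_\pm(\alpha)$, not depending on $\varepsilon$, with*
$$\log K_\pm(\alpha)\sim\sqrt{\log(1/\alpha)\log\log(1/\alpha)}\qquad(\alpha\to0),$$
*such that, for all sufficiently small $\alpha$ and all $\varepsilon>0$,*
$$c\min\big(1,\varepsilon K_-(\alpha)\big)\le L_{\mathcal S}(\varepsilon,\alpha)\le C\min\big(1,\varepsilon K_+(\alpha)\big).$$
*The lower bound holds for the expected length of every honest set at every $\theta$. The upper bound is attained by the interval $\{a\in\Theta:|a-\theta^*|\le K_+(\alpha)D\}$.*

**Proof:** *Step 1: upper bounds.* Suppose that $|\theta^*-\theta|>KD$, and put $y=(\theta^*-\theta)x_0\ne0$. Writing $r=X-x(\theta^*)$, we have
$$N=R_\theta=y\,m_{\theta^*}+r-\theta Jr .$$
Fix a grid of $O(K)$ points in $\Theta$ with mesh at most $1/K$. For some grid point $b$ it follows that
$$\|N-y\,m_b\|_1<C|y|/K. \tag{5.1}$$
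For fixed $b$, we bound the probability that (5.1) holds for some $y\ne0$.

Let $k=\lfloor\log K/\log\log K\rfloor$ and $\tau=1/(k+2)$. Define
$$z_j(f)=\int_{j\tau}^{(j+1)\tau}\big(f(t+\tau)-f(t)\big)\,dt,\qquad0\le j\le k,$$
and reverse the order of these functionals if $b<0$. For $N\in\mathcal S$, the sequence $Z_j=z_j(N)$ is stationary. With $q=e^{|b|\tau}$ we have
$$|z_j(f)|\le\|f\|_1,\qquad z_j(m_b)=q^jz_0(m_b),\qquad z_0(m_b)\ge c/k^2,\qquad q^k\le C.$$
Since $0\notin\Theta$, we also have $q-1\ge c/k$.

For large $K$, (5.1) implies $|Z_0|\ge c|y|/k^2$ and
$$|Z_j-q^jZ_0|<Ck^2K^{-1}|Z_0|,\qquad1\le j\le k .$$
By Lemma 2.2 and a union bound over the grid, the logarithm of the supremum in (i) is at most
$$\log(CK)+k\log\frac{Ck^2}K+\frac{k(k+1)}2\log(Ck)=-\Big(\frac12+o(1)\Big)\frac{(\log K)^2}{\log\log K}.$$
This is at most $\log\alpha$ for some $K=K_+(\alpha)$ with the stated asymptotics. Together with (2.2), this proves both upper bounds.

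*Step 2: a noise in $\mathcal S$ that imitates the signal.* Let $B_j$ be the Bessel function of the first kind of order $j$. Put $b_0=B_0$ and $b_j=\sqrt2B_j$ for $j\ge1$. We use Neumann's addition formula and the generating function (Watson (1944), Chapter II):
$$\sum_{j\ge0}b_j(t)b_j(s)=B_0(t-s),\qquad e^{t(z-1/z)/2}=B_0(t)+\sum_{j\ge1}\big(z^j+(-z)^{-j}\big)B_j(t).$$
The bound $|B_j|\le2^{-j}/j!$ on $[0,1]$ and the relation $2B_j'=B_{j-1}-B_{j+1}$ give $\|b_j\|_{C^1}\le C/j!$. Choosing $z>0$ with $z-1/z=2\theta$, we obtain
$$e^{\theta t}=\sum_{j\ge0}g_jb_j(t),\qquad|g_j|\le\rho^j,$$
where $\rho\ge2$ depends only on $\Theta$.

For an integer $k\ge2\rho$, define
$$\Gamma_k=\rho^kJ\Big(\sum_{j\ge0}\xi_jb_j\Big).$$
Its paths lie in $C_0^2$. Its derivative is stationary by the addition formula, so $\Gamma_k\in\mathcal S$. Let $\mathcal E$ be the event that
$$|\rho^k\xi_j-g_j|\le r_j:=2(2\rho)^k2^{-j}\frac{j!}{k!}\qquad\text{for all }j\ge0 .$$
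On this event,
$$\|\Gamma_k-m_\theta\|_{C^2}\le C\sum_j\frac{r_j}{j!}\le C\frac{(2\rho)^k}{k!}. \tag{5.2}$$

For $j\le k$, the $j$th condition holds when $\xi_j$ is within $j!/k!$ of the point $g_j/\rho^k\in[-1,1]$. This has probability at least $\varphi(2)j!/k!$. For $j>k$ we have $r_j\ge2\rho^k(k/2)^{j-k}\ge2\rho^j$, so the condition holds when $|\xi_j|\le2^{j-k}$. These last events hold simultaneously with probability bounded below. Therefore
$$P(\mathcal E)\ge p_k:=c\,\varphi(2)^{k+1}\prod_{j=0}^k\frac{j!}{k!},$$
and
$$\log\frac1{p_k}=\sum_{i=1}^ki\log i+O(k)\sim\frac12k^2\log k. \tag{5.3}$$

*Step 3: lower bounds.* For small $\alpha$, let $k$ be the largest integer with $p_k\ge4\alpha$, and put $K_-(\alpha)=k!/(2\rho)^k$. By (5.3),
$$\log K_-(\alpha)\sim k\log k\sim\sqrt{\log(1/\alpha)\log\log(1/\alpha)} .$$

Let $\mathcal C$ be honest over $\mathcal S$. Let $a,\theta\in\Theta$ satisfy $|\theta-a|\le c_1\min(1,\varepsilon K_-(\alpha))$, where $c_1$ is a small constant. Take $\Gamma=(\theta-a)x_0\Gamma_k$, independent of $G$. By (5.2), on $\mathcal E$ the quantity (2.5) with $h=\Gamma$ is at most $\frac14$. Hence (2.6) gives
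$$\alpha\ge p_k\Big(P^{(\varepsilon)}_\theta(a\notin\mathcal C)-\frac14\Big),$$
so that $P^{(\varepsilon)}_\theta(a\in\mathcal C)\ge\frac12$. Integration over $a$ proves the lower bound in (ii).

Finally, let $\alpha(K)$ be the supremum in (i). The interval $\{a\in\Theta:|a-\theta^*|\le KD\}$ is honest at level $1-\alpha$ for every $\alpha\ge\alpha(K)$, and its expected length is at most $CK\varepsilon$. Apply the lower bound just proved with $G$ a Wiener process, and let $\varepsilon\to0$. For large $K$ this forces $\alpha(K)>0$ and $K_-(\alpha(K))\le CK$. Consequently
$$\log\frac1{\alpha(K)}\le\Big(\frac12+o(1)\Big)\frac{(\log K)^2}{\log\log K},$$
which completes the proof of (i). ∎

**Remarks:** The condition $0\notin\Theta$ cannot be dropped from (i). Suppose that $\theta=0$ is an interior point, and take $N_t=\sigma\xi t$. As $\sigma\to0$, we have $D=O(\sigma^2)$ and $\theta^*=\sigma\xi/x_0+O(\sigma^2)$ almost surely. The supremum in (i) then equals one for every $K$.

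The function $(\log K)^2/\log\log K$ is familiar from small deviations of stationary Gaussian processes with compactly supported spectral density (Aurzada et al. (2009)), and Step 2 is an estimate of that kind. Lemma 2.2 shows that, to first order in the exponent, no noise in $\mathcal S$ imitates the signal better than these processes do.
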